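# A short analysis of the Bose–Einstein Markov chain

Claude

*Autonomous unpublished manuscript*

**Abstract**

Diaconis showed that the Burnside process for $n$ balls in $k$ boxes, started with all balls in one box, is within $(1-c(k))^\ell$ of stationarity after $\ell$ steps, whatever the value of $n$. This note gives a short proof for all $k\ge 2$, with $c(k)=1/\big(k!\,\Gamma(1+1/k)^k\big)$. The idea is to remove the least occupied box, at either end of a transition, and repeat. The same argument finds the smallest transition probability of the chain of occupancy numbers.

*MSC:* 60J10; 60C05

*Keywords:* Burnside process; Bose–Einstein statistics; Doeblin condition; Arc sine law

## 1. Background

The Burnside process of Jerrum [9] is a device for sampling the orbits of a finite group $G$ acting on a finite set $\mathcal X$. Write $G_x$ for the stabilizer of $x$, $O_x$ for its orbit, and $\mathcal X_g$ for the fixed set of $g$. A step from $x$ draws $g$ uniformly from $G_x$ and then $y$ uniformly from $\mathcal X_g$. Since $|G_x||O_x|=|G|$, the transition matrix satisfies

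$$\frac{K(x,y)}{|O_x|}=\frac1{|G|}\sum_{g\in G_x\cap G_y}\frac1{|\mathcal X_g|}. \tag{1.1}$$

The right side is symmetric in $x$ and $y$. So $\pi(x)=1/(N|O_x|)$ is stationary, where $N$ is the number of orbits.

The process can be very slow [8]. For the symmetric group permuting the coordinates of $[k]^n$, however, Diaconis [3, Theorem 1] found that the number of steps needed from a constant starting point is bounded in terms of $k$ alone. His proof uses a Doeblin condition for the chain on orbits. For $k=2$ he computes one row of its matrix by differentiating the generating function of Pólya's cycle index and summing over partitions. He passes to the other rows by an induction that is not written out. General $k$ is treated in outline.

Later work has followed other routes. For $k=2$, Diaconis and Zhong [6] diagonalize the orbit chain with Hahn polynomials and obtain the exact rate $4^{-\ell}$ from a constant start. Further spectral analysis of the binary chain and its weighted versions is in [5, 10]. For general $k$ and any start, there are the bounds $n(1-1/k)^\ell$ of Aldous [1] and $(k-1)\binom n2\big(\frac{k-1}{2k}\big)^\ell$ of Feng and Paguyo [7]. Both grow with $n$. Diaconis and Howes [4] also mention an analysis by Zhong of a weighted chain for general $k$, which I have not seen.

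The proof below keeps Diaconis's plan of lumping to orbits and verifying a Doeblin condition. What is new is the verification, which rests on the lemma in Section 3. It treats all $k$ and all rows at once. It needs no generating functions, eigenfunctions or asymptotics, and no formula for the general entry of the lumped matrix.

## 2. Bose–Einstein statistics

Let $\mathcal X=[k]^n$, where $x_h$ is the box holding ball $h$, and let $G=S_n$ permute the balls. An orbit is specified by its *occupancy vector* $u=(u_1,\dots,u_k)$, where $u_i$ counts the balls in box $i$. There are

$$N=\binom{n+k-1}{k-1}$$

such vectors, and the uniform law on them is the Bose–Einstein distribution. A step of the Burnside process takes the following form.

> Independently in each box, arrange the balls into the cycles of a uniform random permutation. Then send each cycle, as a unit, to an independent uniformly chosen box. $\qquad(2.1)$

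For example, take $k=3$ and $x=(1,1,1,1,2,2)$. If the cycles are $(1\,3\,4)$, $(2)$, $(5\,6)$ and they are sent to boxes $3,1,3$, the new state is $(3,1,3,3,3,3)$. The occupancy vector has moved from $(4,2,0)$ to $(1,0,5)$.

Let $K_0^\ell$ be the law of the chain after $\ell$ steps, started with all balls in one box.

**Theorem 1.** *For all $k\ge2$, $n\ge1$ and $\ell\ge0$,*

$$\|K_0^\ell-\pi\|_{TV}\le\big(1-c(k)\big)^\ell,\qquad\text{where}\quad c(k)=\frac1{k!\,\Gamma(1+1/k)^k}.$$

**Remarks.** Since $\Gamma\le1$ on $[1,2]$, we have $c(k)\ge1/k!$. Also $c(2)=2/\pi=0.636\ldots$. The constants given in [3] are $1/\pi$ for $k=2$ and approximately $1/k!$ in general, so the theorem there is recovered together with its constants. The case $k=1$ is trivial. Some restriction on the start is needed: for fixed $k\ge 2$, the worst start in $[k]^n$ requires order $\log n$ steps [2, 7].

Theorem 1 is proved in Section 3. Section 4, which the proof does not use, shows that the underlying Doeblin constant is best possible.

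## 3. Proof of Theorem 1

For occupancy vectors $u,v$ with the same total, let $\bar K(u,v)$ be the chance that one step turns occupancies $u$ into occupancies $v$. By (2.1) this does not depend on the labels of the balls, so the occupancy vectors form a Markov chain. We use the same notation for every total, with $\bar K(0,0)=1$.

Two facts are needed. First, summing (1.1) over $x$ in one orbit and $y$ in another gives

$$\bar K(u,v)=\bar K(v,u). \tag{3.1}$$

Second, if a box holds $m\ge0$ balls, the chance that all of them land in a prescribed set of $s$ boxes is

$$q_s(m)=\prod_{h=1}^m\Big(1-\frac{1-s/k}{h}\Big). \tag{3.2}$$

To see this, build the permutation by the Chinese restaurant process of Dubins and Pitman [11, Chapter 3]. Ball $h$ opens a new cycle with probability $1/h$, and otherwise is inserted after a uniformly chosen earlier ball. Choose the destination of each cycle when it is opened. If the earlier balls are all bound for the prescribed set, then ball $h$ misses it exactly when it opens a cycle that is sent elsewhere. This has probability $(1-s/k)/h$.

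**Lemma.** *Let $A,B\subseteq[k]$ have sizes $r,s\ge1$. Let $u,v$ be occupancy vectors with total $n\ge0$, vanishing outside $A$ and $B$ respectively. Then there are $r+s-1$ pairs of integers $(s_t,m_t)$, with $1\le s_t\le k$ and $m_t\ge0$, such that*

$$\bar K(u,v)\ge\prod_t q_{s_t}(m_t),\qquad \sum_t s_t=rs,\qquad \sum_t m_t=n .$$

**Proof.** By (3.1), the roles of $(u,A)$ and $(v,B)$ may be exchanged. If $s=1$, every ball must land in one given box, so

$$\bar K(u,v)=\prod_{i\in A}q_1(u_i). \tag{3.3}$$

This settles the case $s=1$, and hence also $r=1$.

For $r,s\ge2$, use induction on $r+s$. Let $m$ be the smallest of the numbers $u_i$ $(i\in A)$ and $v_j$ $(j\in B)$. Exchanging roles if necessary, suppose $m=u_i$ with $i\in A$. Let $u'$ be $u$ with box $i$ emptied.

With probability $q_s(m)$, the balls of box $i$ all land in $B$. However they are distributed there, their occupancy vector $z$ satisfies $z_j\le m\le v_j$ for $j\in B$. So $v-z$ is again an occupancy vector vanishing outside $B$. The other balls move independently, and they produce $v-z$ with probability $\bar K(u',v-z)$. Hence

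$$\bar K(u,v)\ge q_s(m)\,\min_z\bar K(u',v-z),$$

where $z$ runs over occupancy vectors of total $m$ vanishing outside $B$. Apply the induction hypothesis at a minimizing $z$, with the sets $A\setminus\{i\}$ and $B$, and add the pair $(s,m)$ to the resulting list. $\square$

Now let $u,v$ be any occupancy vectors with total $n$, and take $A=B=[k]$. The lemma gives $2k-1$ pairs with $\sum s_t=k^2$. Put $\theta=1/k$ and $\lambda_t=(k-s_t)/(k-1)$, so that

$$0\le\lambda_t\le1,\qquad\sum_t\lambda_t=k .$$

Bernoulli's inequality $1-\lambda_t y\ge(1-y)^{\lambda_t}$, applied with $y=(1-\theta)/h$ to each factor of (3.2), gives

$$\bar K(u,v)\ge\prod_t q_1(m_t)^{\lambda_t}. \tag{3.4}$$

Log-convexity of $\Gamma$ gives Wendel's inequality [12],

$$\Gamma(m+1)\le\Gamma(m+\theta)^\theta\,\Gamma(m+\theta+1)^{1-\theta}=(m+\theta)^{1-\theta}\,\Gamma(m+\theta).$$

Thus, for every $m\ge0$,

$$q_1(m)=\frac{\Gamma(m+\theta)}{\Gamma(\theta)\Gamma(m+1)}\ge\frac{(m+\theta)^{-(k-1)/k}}{\Gamma(\theta)} .$$

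The arithmetic–geometric mean inequality, with weights $\lambda_t/k$, gives

$$\prod_t(m_t+\theta)^{\lambda_t/k}\le\sum_t\frac{\lambda_t}{k}(m_t+\theta)\le\frac{n+1}{k}.$$

Substitute these two bounds in (3.4). Since $N\ge(n+1)^{k-1}/(k-1)!$ and $\Gamma(\theta)=k\,\Gamma(1+\theta)$, we obtain the Doeblin condition

$$\bar K(u,v)\ge\frac1{\Gamma(\theta)^k}\Big(\frac k{n+1}\Big)^{k-1}\ge\frac{c(k)}{N}. \tag{3.5}$$

The rest is standard. Write $c=c(k)$, and let $U$ be the $N\times N$ matrix with all entries $1/N$. By (3.5) and (3.1), the matrix $M=\bar K-cU$ is nonnegative, with row and column sums $1-c$. So $MU=UM=(1-c)U$, and

$$\bar K^\ell-U=M^\ell-(1-c)^\ell U .$$

Each row on the right is a difference of two nonnegative measures of mass $(1-c)^\ell$. Hence every row of $\bar K^\ell$ is within $(1-c)^\ell$ of uniform in total variation.

Finally, the starting state and the rule (2.1) are unchanged by relabeling the balls. So $K_0^\ell$, like $\pi$, is constant on orbits, and passing to orbits preserves the distance between them. This proves Theorem 1. $\square$

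**Remarks.**

1. Picture a $k\times k$ table recording how many balls go from box $i$ to box $j$. The lemma deletes its rows and columns one at a time, as the northwest corner rule for transportation tables does. The line with the smallest sum is chosen because it can be filled in freely. The number $s_t$ counts the cells deleted at stage $t$.

2. The gamma function serves only to get a good constant. In (3.2) the first factor is at least $1/k$, and for $h\ge2$ the $h$th is at least $(1-1/h)^{1-s/k}$. So $q_s(m)\ge k^{-1}(n+1)^{s/k-1}$ for $m\le n$. The lemma then gives $\bar K(u,v)\ge k^{1-2k}(n+1)^{1-k}$ at once, which already yields a constant $c>0$ depending only on $k$.

3. Equations (3.1) and (3.3) give the row that is computed by Pólya theory in [3]:
$$\bar K\big((n,0,\dots,0),v\big)=\prod_{j=1}^k q_1(v_j).$$
For $k=2$ we have $q_1(m)=\binom{2m}m4^{-m}$, and this is the discrete arc sine law.

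4. The proof shows that the bound of Theorem 1 holds for every $S_n$-invariant starting law, and for the occupancy chain from every starting state.

## 4. The smallest transition probability

The argument in [3] relies on the claim that the least likely transition goes from one full box to an evenly spread configuration. This follows for all $k$ from (3.4).

**Proposition.** *Let $k\ge2$ and $n\ge1$. Let $b$ be an occupancy vector of total $n$ whose entries differ by at most one. Then, over occupancy vectors of total $n$,*

$$\min_{u,v}\bar K(u,v)=\bar K\big((n,0,\dots,0),b\big)=\prod_{j=1}^kq_1(b_j).$$

*Moreover, $c(k)$ is the largest constant $c$ such that $\bar K(u,v)\ge c/N$ for all $n,u,v$.*

**Proof.** Put $\varphi(m)=-\log q_1(m)$ and interpolate linearly between integers. By (3.2) the increments of $\varphi$ are positive and decreasing, so $\varphi$ is increasing and concave. From (3.4) and Jensen's inequality,

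$$-\log\bar K(u,v)\le\sum_t\lambda_t\varphi(m_t)\le k\,\varphi\Big(\frac1k\sum_t\lambda_tm_t\Big)\le k\,\varphi(n/k)=\sum_j\varphi(b_j).$$

The last step holds because the $b_j$ have mean $n/k$ and lie in an interval on which $\varphi$ is affine. Remark 3 shows that the bound is attained.

Now take $n=km$ and let $m\to\infty$. Then $q_1(m)\sim m^{\theta-1}/\Gamma(\theta)$ and $N\sim(km)^{k-1}/(k-1)!$, so $Nq_1(m)^k\to c(k)$. Together with (3.5), this proves the last assertion. $\square$

The optimality here concerns the one-step Doeblin condition. The true rate of convergence can be faster, as [6] shows for $k=2$.
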